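# Sharp Rates for Non-Parametric Inference of Relational Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Attributes measured on a network are rarely independent from node to node, and this can make two unrelated attributes look dependent. Ahsan et al. (2022) give a consistency theorem for the Hilbert-Schmidt independence criterion (HSIC) on weakly dependent networks of bounded degree, and leave the rate open. We determine the worst-case rate, up to constant factors, for every network and every decay of dependence. This gives a necessary and sufficient condition for consistency. When the attributes are independent, the rate is the largest mean squared entry of a covariance matrix compatible with the network. The same quantity calibrates a test with finite-sample level. On every network, its detection threshold against Gaussian copula alternatives is minimax optimal within a factor $O(\sqrt{\log n})$. On a random network that links half of all pairs, with arbitrary dependence between linked nodes only, the HSIC of independent attributes is $O(\log^2 n/n)$, which is nearly the i.i.d. rate. We also determine the null rate of the relational statistic, with no bound on degrees.

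## 1 Introduction

An independence test needs to know how large its statistic can be when there is nothing to detect. For HSIC on $n$ i.i.d. observations the answer is of order $1/n$ (Gretton et al., 2005). In a relational system the answer depends on the network.

**Example 1.** *The students of a school influence their friends' taste in music. By an unrelated process they also influence their friends' diet. Each student knows about half of the school. How much association between music and diet can a survey find by chance?*

The usual analysis adds up a bound on the covariance of every pair of students. Half of the pairs may be dependent, so this bound does not tend to zero. Keeping only mutual strangers helps little, since a random network of this density has only $O(\log n)$ of them.

The closest result is due to Ahsan et al. (2022). Their Theorem 1 and Corollary 1 state that HSIC converges to its population value for weakly dependent propositional and relational variables. The result has three limitations. First, it assumes bounded degrees, which excludes Example 1. Second, it has no rate, and the authors pose the rate as an open question. Third, it provides no critical value with a guaranteed Type I error.

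We address these limitations by using the fact that a covariance matrix is positive semidefinite, so its entries often cannot all be large at once. Our contributions are:

1. matching upper and lower bounds for HSIC on every network, both under independence and in general (Theorem 1);
2. matching null bounds for the relational statistic (Corollary 1);
3. a test with finite-sample level and a nearly matching lower bound for all tests (Theorem 2);
4. a proof that dependence between neighbors in a random network costs at most a factor $\log^2 n$ in the null rate (Theorem 3).

## 2 Related Work

For i.i.d. data, the minimax rate of HSIC estimation is $n^{-1/2}$ (Kalinke and Szabó, 2024; Cribeiro-Ramallo et al., 2026). For time series, Chwialkowski et al. (2014) and Diz-Castro et al. (2026) obtain limit laws and bootstrap tests. Chérief-Abdellatif and Alquier (2022) bound the error of a kernel mean embedding by a sum of kernel covariances, and our dependence condition is a network version of theirs. Wen and Szabó (2026) use HSIC to test independence between random graphs, rather than between attributes on one graph.

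Kojevnikov et al. (2021) prove limit theorems on general networks. Their conditions weigh dependence coefficients against neighborhood sizes, and do not cover Example 1. They obtain limit distributions, which we do not. Park and Jung (2026) give minimax results on dependency graphs for a different target, the average covariance of one attribute along edges.

Spurious association on networks is documented by Lee and Ogburn (2021) and analyzed for Markov random fields by Bhattacharya et al. (2024). For given covariance matrices, the trace formula for the variance of a cross-covariance is classical (Bartlett, 1935; Clifford et al., 1989; Dutilleul, 1993). We study its maximum over all covariances that a network allows, and show that this maximum limits every test.

Several of our tools come from combinatorics. When only neighbors are dependent, the admissible correlation matrices are the Gram matrices of the orthonormal representations of Lovász (1979). Lemma 3 adapts the greedy covering argument of Lovász (1975). Theorem 3 combines random sign sketches (Charikar, 2002) with a union bound, in the spirit of fast rates for max-norm matrix completion (Foygel and Srebro, 2011). Proposition 1(a) uses a known argument about almost orthogonal vectors (see Pudlák, 2002).

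## 3 Problem Definition

Let $G$ be an undirected graph on $\{1,\dots,n\}$, $n\ge3$, with edge set $E$, adjacency matrix $A$ and shortest-path distance $d$. Node $i$ has attributes $X_i$ and $Y_i$. We write $J$ for the all-ones matrix and $H=I-J/n$. The letters $c$ and $K$ denote positive constants, which are absolute unless stated otherwise.

The two kernels have measurable, non-constant feature maps $\phi,\psi$ into the unit balls of separable Hilbert spaces. A tilde denotes centering, so $\tilde\phi(X_i)=\phi(X_i)-\mathbb E\phi(X_i)$. Fix points $x_\pm,y_\pm$ such that
$$\gamma=\tfrac1{16}\|\phi(x_+)-\phi(x_-)\|^2\,\|\psi(y_+)-\psi(y_-)\|^2>0 .$$

**Definition 1 (Decay Profile).** A decay profile is a non-increasing function $\tau:\{0,1,\dots,\infty\}\to[0,1]$ with $\tau(0)=1$. With $T_{ij}=\tau(d(i,j))$, the admissible covariance matrices are
$$\mathcal C=\{C\succeq0:\ |C_{ij}|\le T_{ij}\text{ for all }i,j\}.$$

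**Definition 2 (Weak Dependence).** A family $(Z_i)$ is $\tau$-dependent for a feature map $\Phi$ if the $Z_i$ are identically distributed and the matrix $\big(\mathbb E\langle\tilde\Phi(Z_i),\tilde\Phi(Z_j)\rangle\big)_{ij}$ belongs to $\mathcal C$.

Ahsan et al. instead bound $\mathrm{Cov}(g(Z_i),g(Z_j))$ over Lipschitz functions $g$. For the RBF kernel they use, with spectral measure $\nu$, the entry in Definition 2 equals
$$\int\big[\mathrm{Cov}(\cos\omega^\top Z_i,\cos\omega^\top Z_j)+\mathrm{Cov}(\sin\omega^\top Z_i,\sin\omega^\top Z_j)\big]\,d\nu(\omega).$$
Their condition therefore implies ours, after multiplying the profile by $2\int\|\omega\|^2d\nu$ and capping it at 1. We use two assumptions.

**A1.** $(X_i)$ is $\tau$-dependent for $\phi$, and $(Y_i)$ is $\tau$-dependent for $\psi$.

**A2.** The pairs $(X_i,Y_i)$ are $\tau$-dependent for $\phi\otimes\psi$.

Let $\mathcal P$ be the set of laws satisfying A1 and A2. The null class $\mathcal P_0$ consists of the laws satisfying A1 under which $(X_1,\dots,X_n)$ is independent of $(Y_1,\dots,Y_n)$. Outside the null, a joint condition such as A2 is needed. For example, HSIC is inconsistent when the $X_i$ are i.i.d. uniform signs and $Y_i=\epsilon X_i$ for a single uniform sign $\epsilon$.

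Our upper bounds use only these pairwise conditions. In the lower bounds of Theorem 1 and Corollary 1, each attribute, and in Theorem 1(b) also the pair, satisfies the stronger condition
$$|\mathrm{Cov}(f(Z_S),g(Z_{S'}))|\le\sum_{i\in S,\,j\in S'}T_{ij}\tag{1}$$
for all disjoint node sets $S,S'$ and all $|f|,|g|\le1$. These lower bounds therefore also apply to attributes that are weakly dependent in the sense of Kojevnikov et al. (2021).

## 4 Relational Independence Tests

We first write the statistics in a common form and define the quantities that control them. We then state the rates and construct a test. Proofs are in the Appendix.

### 4.1 Test Statistics

Let $K_X,K_Y$ be the kernel matrices. For a matrix $M$ whose rows and columns sum to zero, put
$$S_M=\Big\|\sum_{i,j}M_{ij}\,\phi(X_j)\otimes\psi(Y_i)\Big\|^2=\mathrm{tr}(MK_XM^\top K_Y).$$
We use three choices of $M$.

- $M=H/n$ gives the usual statistic $\mathrm{HSIC}_n$. Its population value is $\mathrm{HSIC}=\|\Sigma\|^2$, where $\Sigma=\mathbb E[\tilde\phi(X_1)\otimes\tilde\psi(Y_1)]$.
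- $M=\mathrm{diag}(w)-ww^\top$, for a probability vector $w$, gives a weighted statistic $\mathrm{HSIC}_w$.
- $M=HP/n$, with $P_{ij}=A_{ij}/\deg(i)$, gives the relational statistic $\mathrm{HSIC}^{\rm rel}_n$ of Ahsan et al. It compares $Y_i$ with the kernel mean of $X$ over the neighbors of $i$. Here we assume that no node is isolated.

### 4.2 Measures of Network Dependence

Define
$$Q_1(w)=\max_{C\in\mathcal C}\sum_{i,j}w_iw_jC_{ij},\qquad Q_2(w)=\max_{C\in\mathcal C}\sum_{i,j}w_iw_jC_{ij}^2,$$
$$R(M)=\max_{C,C'\in\mathcal C}\mathrm{tr}(MCM^\top C').$$
We write $Q_1,Q_2$ when $w$ is uniform. For every probability vector $w$,
$$\max\{\|w\|_2^2,\ Q_1(w)^2\}\ \le\ Q_2(w)\ \le\ \min\Big\{Q_1(w),\ \sum_{i,j}w_iw_jT_{ij}^2\Big\}.\tag{2}$$
The lower bounds follow from $I\in\mathcal C$ and Jensen's inequality. The bound $Q_2(w)\le Q_1(w)$ holds because $\mathcal C$ is closed under entrywise products.

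The quantity $Q_1(w)$ is the worst-case variance of a weighted mean. When $\tau(1)=1$ and $\tau(2)=0$, the number $1/\min_wQ_1(w)$ is the Lovász number of $G$. The null behavior of HSIC is governed by $Q_2$, which can be far smaller.

### 4.3 Consistency and Rates of Convergence

**Theorem 1.** *For every network and every decay profile, the following hold.*

*(a) Under independence,*
$$\frac{\gamma}{24}\,Q_2\ \le\ \sup_{\mathcal P_0}\mathbb E\,\mathrm{HSIC}_n\ \le\ Q_2 .$$
*Moreover, $\Pr(\mathrm{HSIC}_n\ge\gamma Q_2/90)\ge10^{-4}$ for some law in $\mathcal P_0$.*

*(b) In general,*
$$\gamma\Big(\frac{\sqrt{Q_1}}{19}-\frac3n\Big)\ \le\ \sup_{\mathcal P}\mathbb E\,|\mathrm{HSIC}_n-\mathrm{HSIC}|\ \le\ 6\sqrt{Q_1}.$$

*(c) Along any sequence of networks and profiles with $n\to\infty$, $\mathrm{HSIC}_n$ is consistent in $L_1$ uniformly over $\mathcal P$ if and only if $Q_2\to0$. The same condition is necessary and sufficient for $\mathrm{HSIC}_n\to0$ in probability uniformly over $\mathcal P_0$.*

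Since $Q_1\ge1/n$, the term $3/n$ is of lower order. If degrees are at most $\Delta$, then $Q_1\le(\Delta+1)^r/n+\tau(r)$ for every $r$. The conclusion of Theorem 1 of Ahsan et al. thus follows from $\tau(r)\to0$, with no summability condition.

**Corollary 1.** *Let $R=R(HP/n)$ and $\pi_j=\frac1n\sum_iP_{ij}$.*

*(a) For every network and profile,*
$$\frac\gamma8R\ \le\ \sup_{\mathcal P_0}\mathbb E\,\mathrm{HSIC}^{\rm rel}_n\ \le\ R\ \le\ \min\Big\{\sqrt{Q_2\cdot Q_2(\pi)},\ \|HP\|_{\rm op}^2\,Q_2\Big\}.$$

*(b) Suppose the pairs $(X_j,Y_i)$, indexed by ordered edges, satisfy A1 and A2 when the distance between two edges is the least distance between their endpoints. Let $\mathrm{HSIC}^{\rm rel}$ be the HSIC of their common law. Then*
$$\mathbb E\,|\mathrm{HSIC}^{\rm rel}_n-\mathrm{HSIC}^{\rm rel}|\le6\Big(\frac1{n^2}\sum_{i,k}\tau\big((d(i,k)-2)_+\big)\Big)^{1/2}.$$

Because $Q_2(\pi)\le1$, the relational statistic vanishes under the null whenever $Q_2\to0$, however large the hubs are.

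### 4.4 A Calibrated Test and Its Optimality

Let $w^*$ minimize $Q_2(w)$ over probability vectors, and define the effective sample size
$$N=1/Q_2(w^*)\in[1,n].$$
Our test at level $\alpha$ rejects when $\mathrm{HSIC}_{w^*}>4/(\alpha N)$. We compare it with all other tests on the following alternatives.

**Definition 3 (Gaussian Copula Alternative).** Fix measurable maps $f,g$. The class $\mathcal G_\rho$ contains the laws of $X_i=f(U_i)$, $Y_i=g(W_i)$, where $(U,W)$ is a centered Gaussian vector with unit variances, $\mathrm{Cov}(U)\in\mathcal C$, $\mathrm{Cov}(W)\in\mathcal C$, and $\mathbb EU_iW_i=\rho$ for all $i$. The other cross-covariances are unrestricted.

Write $\Sigma_\rho$ for the value of $\Sigma$ on $\mathcal G_\rho$, and let $\kappa=\inf_{0<|\rho|\le1/2}\|\Sigma_\rho\|/|\rho|$. This constant does not depend on the network. It is positive for characteristic kernels on $\mathbb R$ and strictly increasing $f,g$ (Appendix A.3).

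**Theorem 2.** *For every network, every profile and all $\alpha,\beta\in(0,1)$, the following hold.*

*(a) The test has Type I error at most $\alpha$ on $\mathcal P_0$.*

*(b) For a law in $\mathcal P$ with $\mathrm{HSIC}\ge16/(\alpha N)$, its Type II error is at most $36/(\mathrm{HSIC}\cdot\sqrt N)$.*

*(c) If $\kappa>0$, there is $K_0=K_0(\alpha,\beta,\kappa)$ such that its Type II error is at most $\beta$ on $\mathcal G_\rho$ whenever $K_0/\sqrt N\le|\rho|\le1/2$.*

*(d) Let $\ell=\min\{N,1+\ln n\}$ and $|\rho|\le1/(4\sqrt{N\ell})$. Every test of level $\alpha$ on $\mathcal P_0$ has power at most $\alpha+0.3$ at some law in $\mathcal G_\rho$.*

The minimax detection threshold is therefore $N^{-1/2}$, up to a factor $O(\sqrt\ell)$. In particular, for $\alpha<0.7$ and $\kappa>0$, a level-$\alpha$ test that is uniformly consistent on $\mathcal G_\rho$ for each $0<|\rho|\le1/2$ exists if and only if $N\to\infty$.

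We do not have an efficient algorithm for $N$. However, parts (a) to (c) hold for any weights $w$, with $1/N$ replaced by any upper bound on $Q_2(w)$. Inequality (2) and the next section supply such bounds.

## 5 Network Models

We now evaluate the rates on standard families of networks. For a random network, the law of the attributes may be chosen after the network is drawn.

### 5.1 Random Networks

**Theorem 3.** *Let $G$ be a random graph such that $\Pr(F\subseteq E)\le2^{-|F|}$ for every set $F$ of node pairs. With probability at least $1-2^{-n}$, simultaneously for all profiles,*
$$Q_2\ \le\ \frac{K\ln^2n}{n}+\frac{64}{n^2}\sum_{i\ne j}\tau\big(\max\{d(i,j),2\}\big)^2 .$$

The value $\tau(1)$ does not appear in the bound. The hypothesis holds whenever edges are conditionally independent given latent variables, with probabilities at most $1/2$. This includes block models, Chung-Lu graphs and latent position graphs that obey this cap.

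**Corollary 2.** *Let $G$ be an Erdős-Rényi graph with $p\le1/2$ and $np/\ln n\to\infty$. Let $\tau(1)=1$ and $\tau(2)=0$. With probability tending to one,*
$$\frac1n\le Q_2\le\frac{K\ln^2n}{n},\qquad\frac{c}{n^2p}\le R(HP/n)\le\frac{K\ln^2n}{n^2p}.$$
*If $p=1/2$, then also $Q_1(w)\ge c/\sqrt n$ for every probability vector $w$.*

This answers Example 1 for a random school in which only friends are dependent. No weighted mean has worst-case variance below order $n^{-1/2}$, and the worst-case error of HSIC over $\mathcal P$ is $n^{-1/4}$ up to a logarithmic factor. Nevertheless, the HSIC of independent attributes is $O(\ln^2n/n)$, and a copula correlation of order $\ln n/\sqrt n$ is detectable. For the relational statistic, large degrees help: its null size is the reciprocal of the number of edges, up to $\ln^2n$.

### 5.2 Deterministic Networks

**Proposition 1.** *(a) If $G$ is triangle-free and $\tau(2)=0$, then $1/n\le Q_2\le2/n$, whatever the degrees.*

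*For the remaining parts, fix $\Delta\ge3$ and let $\bar Q_n$ be the largest value of $Q_2$ over $n$-node graphs with degrees at most $\Delta$. Constants may depend on $\Delta$ and the profile.*

*(b) Let $\tau(r)=q^r$ with $0<q<1$, and put $\theta=\ln(q^{-2})/\ln(\Delta-1)$. If $(\Delta-1)q^2<1$, then $\bar Q_n\asymp1/n$. If $(\Delta-1)q^2>1$, then $c(n\ln n)^{-\theta}\le\bar Q_n\le Kn^{-\theta}$ for large even $n$.*

*(c) If $\tau(r)=(1+r)^{-m}$ with $m>0$, then $\bar Q_n\asymp(\ln n)^{-2m}$.*

For $m>6$, the profile in (c) meets the summability assumption $\sum_rr^2\sqrt{\tau(r)}<\infty$ of Ahsan et al. That assumption and bounded degree therefore do not guarantee any polynomial rate, even under the null.

## 6 Conclusion

We determined the worst-case rate of HSIC on every network, and with it the exact condition for consistency. Under independence the rate depends on squared covariances, and it is nearly parametric on some very dense networks.

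Several gaps remain. The test needs an upper bound on the decay profile. Its optimality is proved for propositional Gaussian copula alternatives, and only within a factor $O(\sqrt{\ln n})$. For the relational statistic away from the null we have an upper bound only.

## Appendix A. Proofs

We first prove a general result for $S_M$ and then specialize it. The set $\mathcal C$ is compact and convex. It is closed under three operations:

- raising the diagonal entries to 1;
- replacing $C$ by $DCD$, where $D$ is diagonal with entries in $[-1,1]$;
- forming a block-diagonal matrix from principal submatrices of members of $\mathcal C$ on disjoint node sets.

Raising the diagonal cannot decrease the objectives that define $Q_1$, $Q_2$ and $R$. We therefore take all maximizers to have unit diagonal.

### A.1 Bilinear Statistics Under Independence

**Lemma 1.** *Let $C\in\mathcal C$ have unit diagonal and let $U\sim\mathcal N(0,C)$. Let $s:\mathbb R\to[-1,1]$ be smooth with $|s'|\le1$. Given $U$, draw independent signs $a_i$ with means $s(U_i)$. Then the $a_i$ are identically distributed and satisfy (1). The covariance matrices of $(a_i)$ and $(s(U_i))$ belong to $\mathcal C$.*

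*Proof.* For $|f|\le1$, the function $f_0(U)=\mathbb E[f(a_S)\mid U]$ is affine in each $s(U_i)$, $i\in S$, with slope at most 1 in absolute value. Hence $|\partial_if_0|\le\mathbf 1\{i\in S\}$. Define $g_0$ in the same way. By conditional independence, the covariance in (1) equals $\mathrm{Cov}(f_0(U),g_0(U))$. By the Gaussian covariance identity (Houdré et al., 1998), this is
$$\int_0^1\sum_{i,j}C_{ij}\,\mathbb E\big[\partial_if_0(U)\,\partial_jg_0(tU+\sqrt{1-t^2}\,U')\big]\,dt,$$
where $U'$ is an independent copy of $U$. This proves (1). Taking singletons proves the last claim. ∎

**Theorem 4.** *Let $M$ have zero row and column sums. Then $\mathbb ES_M\le R(M)$ on $\mathcal P_0$. Some law in $\mathcal P_0$ satisfies $\mathbb ES_M\ge\gamma R(M)/8$ and $\Pr(S_M\ge\gamma R(M)/30)\ge10^{-4}$.*

*Proof.* The zero sums allow us to center both feature maps. Independence then gives $\mathbb ES_M=\mathrm{tr}(MC^XM^\top C^Y)$, where $C^X,C^Y\in\mathcal C$ are the matrices in Definition 2. This proves the upper bound.

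Assume $R=R(M)>0$ and let $C,C'$ attain it. Take independent vectors $U\sim\mathcal N(0,C)$ and $W\sim\mathcal N(0,C')$. Apply Lemma 1 with $s=\sin$ to each, obtaining independent sign vectors $a$ and $b$. Set $X_i=x_{a_i}$ and $Y_i=y_{b_i}$. Then $\tilde\phi(X_i)=a_i(\phi(x_+)-\phi(x_-))/2$, and similarly for $Y$. So the law belongs to $\mathcal P_0$, and $S_M=\gamma F^2$ with $F=b^\top Ma$.

We compare $F$ with $L=W^\top MU$. We have $\mathbb EL^2=R$, and $\mathbb EF^2\le R$ by Lemma 1. Conditioning on $U$ gives
$$\mathbb EL^4=3\,\mathbb E(U^\top M^\top C'MU)^2\le9R^2 .$$
Gaussian integration by parts gives $\mathbb E[aU^\top]=e^{-1/2}C$ and $\mathbb E[bW^\top]=e^{-1/2}C'$. Hence $\mathbb E[FL]=R/e$, and Cauchy-Schwarz yields $\mathbb EF^2\ge R/e^2\ge R/8$.

Let $p_0=\Pr(|F|\ge\sqrt R/(2e))$. Splitting on this event and using Hölder's inequality,
$$\frac Re\le\frac{\sqrt R}{2e}\|L\|_2+\|F\|_2\|L\|_4\,p_0^{1/4}\le\frac R{2e}+\sqrt3\,R\,p_0^{1/4}.$$
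Thus $p_0\ge1/(144e^4)>10^{-4}$. Finally, $4e^2<30$. ∎

### A.2 Rates of Convergence

Write $\mathrm{HSIC}_w=\|\hat\Sigma_w\|^2$ with $\hat\Sigma_w=\hat\mu_{XY}-\hat\mu_X\otimes\hat\mu_Y$. Here $\hat\mu_{XY},\hat\mu_X,\hat\mu_Y$ are the $w$-weighted means of $\phi\otimes\psi$, $\phi$ and $\psi$, and $\mu_{XY},\mu_X,\mu_Y$ are their expectations.

**Lemma 2.** *Consider finitely many identically distributed pairs and a probability vector $w$. Suppose the covariance matrices of Definition 2 for $\phi$, $\psi$ and $\phi\otimes\psi$ each satisfy $w^\top Cw\le v$. Then $\mathbb E\|\hat\Sigma_w-\Sigma\|^2\le9v$ and $\mathbb E|\mathrm{HSIC}_w-\mathrm{HSIC}|\le6\sqrt v$.*

*Proof.* In the identity
$$\hat\Sigma_w-\Sigma=(\hat\mu_{XY}-\mu_{XY})-(\hat\mu_X-\mu_X)\otimes\hat\mu_Y-\mu_X\otimes(\hat\mu_Y-\mu_Y),$$
each term has $L_2$ norm at most $\sqrt v$. This proves the first claim. The second follows because $\|\hat\Sigma_w\|\le1$ and $\|\Sigma\|\le1$ by Cauchy-Schwarz. ∎

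**Proof of Theorem 1.** (a) By Theorem 4, it suffices to show that $Q_2/3\le R(H/n)\le Q_2$. The upper bound follows from $\mathrm{tr}(HCHC')\le\|C\|_F\|C'\|_F$.

For the lower bound, let $C$ attain $Q_2$. Put $C_\sigma=(\sigma_i\sigma_jC_{ij})\in\mathcal C$, where the $\sigma_i$ are i.i.d. uniform signs. Then
$$\|HC_\sigma H\|_F^2=\|C\|_F^2-\tfrac2n\|C_\sigma\mathbf 1\|^2+\tfrac1{n^2}(\mathbf 1^\top C_\sigma\mathbf 1)^2,$$
and $\mathbb E_\sigma\|C_\sigma\mathbf 1\|^2=\|C\|_F^2$. So some $\sigma$ gives $\|HC_\sigma H\|_F^2\ge(1-2/n)\|C\|_F^2$. Using $C_\sigma$ for both matrices in the definition of $R$ gives $R(H/n)\ge Q_2/3$.

(b) The upper bound is Lemma 2. For the lower bound, let $C$ attain $Q_1$. Let $b$ be the sign vector of Lemma 1 with $s=(1+\sin)/2$, and let $\xi$ be an independent vector of i.i.d. uniform signs. Set $X_i=x_{\xi_i}$ and $Y_i=y_{\xi_ib_i}$.

Each attribute is i.i.d., so A1 holds. For $i\ne j$, the joint law of the two pairs differs from the product of its marginals by $|\mathrm{Cov}(b_i,b_j)|\le T_{ij}$ in $\ell_1$ norm. The kernels are bounded by 1, so A2 holds. Averaging over $\xi$ shows that the pairs also satisfy (1).

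Let bars denote averages over nodes. Then $\mathrm{HSIC}=\gamma/4$ and $\mathrm{HSIC}_n=\gamma r^2$, where $r=\bar b-\bar\xi\cdot\overline{\xi b}\in[-1,1]$. We have
$$\mathbb E|r^2-\bar b^2|\le2\,\mathbb E|\bar\xi\cdot\overline{\xi b}|\le 2/n .$$
Put $F=\frac1n\sum_i\sin U_i$. Given $U$, the variable $\bar b$ has mean $(1+F)/2$ and variance at most $1/n$. By conditional Jensen,
$$\mathbb E\big|r^2-\tfrac14\big|\ \ge\ \tfrac14\mathbb E|F(2+F)|-\tfrac3n\ \ge\ \tfrac14\mathbb E|F|-\tfrac3n .$$
Next, $\mathbb E[F\bar U]=e^{-1/2}Q_1$, $\mathbb EF^2\le Q_1$ and $\|\bar U\|_4=3^{1/4}\sqrt{Q_1}$. Hölder's inequality gives
$$\mathbb E[F\bar U]\le\|F\|_1^{1/2}\|F\|_2^{1/2}\|\bar U\|_4 ,$$
so $\mathbb E|F|\ge\sqrt{Q_1}/(e\sqrt3)$. The claim follows because $4e\sqrt3<19$.

(c) This follows from (a), (b) and $Q_1^2\le Q_2\le Q_1$. ∎

**Proof of Corollary 1.** (a) The first two inequalities are Theorem 4. For $C,C'\in\mathcal C$,
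$$\mathrm{tr}(HPCP^\top HC')\le\|HPCP^\top H\|_F\cdot n\sqrt{Q_2}.$$
The first factor is at most $\|HP\|_{\rm op}^2\,n\sqrt{Q_2}$. It is also at most $\|PCP^\top\|_F$, and by Jensen's inequality
$$\|PCP^\top\|_F^2\le\sum_{i,k}\sum_{j,l}P_{ij}P_{kl}C_{jl}^2\le n^2Q_2(\pi).$$
Dividing by $n^2$ gives both bounds on $R$.

(b) The statistic $\mathrm{HSIC}^{\rm rel}_n$ is the weighted HSIC of the pairs $(X_j,Y_i)$ with weights $P_{ij}/n$. The edges $(i,j)$ and $(k,l)$ are at distance at least $(d(i,k)-2)_+$, and the rows of $P$ sum to 1. Apply Lemma 2. ∎

### A.3 Level, Power and Optimality

We use the following standard consequence of Mehler's formula (Janson, 1997, Chapter 4; compare Arcones, 1994, Lemma 1). Let $\zeta,\zeta'$ be jointly Gaussian standard vectors with cross-covariance $\Omega$. Let $h$ be a square-integrable Hilbert-valued function whose Hermite expansion has no terms of degree below $k$. Then
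$$\|\mathbb E[h(\zeta')\mid\zeta]\|_{L_2}\le\|\Omega\|_{\rm op}^k\,\|h\|_{L_2}.\tag{3}$$
With $k=1$, this shows that every law in $\mathcal G_\rho$ satisfies A1.

To justify the remark on $\kappa$, write $\Sigma_\rho=\sum_{k\ge1}\rho^k\phi_k\otimes\psi_k$. Here $\phi_k,\psi_k$ are the orthonormal Hermite coefficients of $\phi\circ f$ and $\psi\circ g$, and $\sum_k\|\phi_k\|\|\psi_k\|\le1$. So $\Sigma_\rho/\rho$ extends continuously to $\rho=0$. Suppose the kernels are characteristic and $f,g$ are strictly increasing. Then $\Sigma_\rho\ne0$ for $\rho\neq0$, because HSIC characterizes independence (Szabó and Sriperumbudur, 2018). Also $\phi_1,\psi_1\ne0$, since each embeds a nonzero signed measure of total mass zero. Compactness gives $\kappa>0$.

**Proof of Theorem 2(a)–(c).** Let $w=w^*$. By (2), $Q_1(w)\le N^{-1/2}$. We have
$$\hat\Sigma_w=\sum_iw_i\,\tilde\phi(X_i)\otimes\tilde\psi(Y_i)-(\hat\mu_X-\mu_X)\otimes(\hat\mu_Y-\mu_Y).\tag{4}$$

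(a) Under the null, the first term of (4) has second moment $\sum_{i,j}w_iw_jC^X_{ij}C^Y_{ij}$, which is at most $1/N$ by Cauchy-Schwarz. The second term has second moment at most $Q_1(w)^2\le1/N$. Hence $\mathbb E\,\mathrm{HSIC}_w\le4/N$, and Markov's inequality applies.

(b) If $\|\Sigma\|\ge4/\sqrt{\alpha N}$, acceptance implies $\|\hat\Sigma_w-\Sigma\|\ge\|\Sigma\|/2$. By Lemma 2, this has probability at most $36Q_1(w)/\|\Sigma\|^2$.

(c) Let $\Gamma$ be the covariance matrix of $(U_i,W_i)$. Since $|\rho|\le1/2$, the operator norm and the absolute row sums of $\Gamma^{-1}$ are at most 2. Expand $h_i=\tilde\phi(X_i)\otimes\tilde\psi(Y_i)$ in Hermite polynomials of $\zeta_i=\Gamma^{-1/2}(U_i,W_i)^\top$:
$$h_i=\Sigma_\rho+(c_1U_i+c_2W_i)+h^{(2)}(\zeta_i).$$
The remainder $h^{(2)}$ has no terms of degree below 2, and $\mathbb E\|h^{(2)}\|^2\le\mathbb E\|h_i\|^2\le4$.

We bound the linear part first. Conditioning on $U_i$ and using (3) gives $\|\mathbb E[h_iU_i]\|\le2|\rho|$, and likewise $\|\mathbb E[h_iW_i]\|\le2|\rho|$. The coefficients $(c_1,c_2)$ are obtained by applying $\Gamma^{-1}$ to these two vectors, so $\|c_1\|,\|c_2\|\le4|\rho|$. The weighted sum of the linear parts thus has $L_2$ norm at most $8|\rho|N^{-1/4}$.

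For the remainder, let $\Lambda_{ij}$ be the $2\times2$ cross-covariance of $(U_i,W_i)$ and $(U_j,W_j)$. The cross-covariance of $\zeta_i$ and $\zeta_j$ has norm at most $2\|\Lambda_{ij}\|_F$. By (3) with $k=2$,
$$|\mathbb E\langle h^{(2)}(\zeta_i),h^{(2)}(\zeta_j)\rangle|\le16\|\Lambda_{ij}\|_F^2 .$$
The unrestricted cross-covariances are controlled by Cauchy-Schwarz in $L_2\otimes L_2$:
$$\sum_{i,j}w_iw_j(\mathbb EU_iW_j)^2=\Big\langle\sum_iw_i\,U_i\otimes U_i,\ \sum_jw_j\,W_j\otimes W_j\Big\rangle\le Q_2(w).$$
So $\sum_{i,j}w_iw_j\|\Lambda_{ij}\|_F^2\le4/N$, and the weighted sum of the remainders has $L_2$ norm at most $8N^{-1/2}$.

The last term of (4) has expected norm at most $Q_1(w)\le N^{-1/2}$. Altogether,
$$\mathbb E\|\hat\Sigma_w-\Sigma_\rho\|\le9N^{-1/2}+8|\rho|N^{-1/4}.$$
Take $K_0\ge4/(\kappa\sqrt\alpha)$. Acceptance then implies $\|\hat\Sigma_w-\Sigma_\rho\|\ge\kappa|\rho|/2$. Since $\sqrt N\ge|\rho|\sqrt N\ge K_0$, this has probability at most $18/(\kappa K_0)+16/(\kappa\sqrt{K_0})$. This is at most $\beta$ for large $K_0$. ∎

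The definition of $N$ supplies a different unfavorable covariance matrix for each weight vector. A lower bound for all tests needs a single matrix, which the next lemma constructs.

**Lemma 3.** *There are vectors $z_1,\dots,z_n$ in a Euclidean space, with Gram matrix in $\mathcal C$, and a symmetric matrix $B$, such that $z_i^\top Bz_i=1$ for all $i$ and $\|B\|_F^2\le4N\ell$.*

*Proof.* It suffices to obtain $z_i^\top Bz_i\ge1$, since each $z_i$ can then be shrunk. We give one construction for each term of the minimum defining $\ell$.

*First construction.* Let $S$ be a nonempty set of nodes. Apply the definition of $N$ to the uniform weights on $S$. This gives $C\in\mathcal C$ with $\sum_{i,j\in S}C_{ij}^2\ge|S|^2/N$. Choose a nonempty $S'\subseteq S$ that maximizes
$$\lambda=\frac1{|S'|}\sum_{i,j\in S'}C_{ij}^2 .$$
Then $\lambda\ge|S|/N$. Deleting a node $i$ from $S'$ lowers the double sum by at most $2\sum_{j\in S'}C_{ij}^2$. By maximality it lowers the sum by at least $\lambda$. Hence $\sum_{j\in S'}C_{ij}^2\ge\lambda/2$ for every $i\in S'$.

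Write $C_{ij}=z_i^\top z_j$ on $S'$, and set $B_{S'}=\frac2\lambda\sum_{j\in S'}z_jz_j^\top$. Then $z_i^\top B_{S'}z_i\ge1$ on $S'$, and
$$\|B_{S'}\|_F^2=\frac{4|S'|}{\lambda}\le4N\,\frac{|S'|}{|S|}.$$
Start with $S=\{1,\dots,n\}$, remove $S'$, and repeat until no node is left. Place the vectors from different rounds in orthogonal subspaces, and let $B$ be the direct sum of the matrices $B_{S'}$. The Gram matrix is block diagonal and lies in $\mathcal C$. The ratios $|S'|/|S|$ sum to at most $\sum_{k\le n}1/k$, so $\|B\|_F^2\le4N(1+\ln n)$.

*Second construction.* We claim that some $C\in\mathcal C$ satisfies $C\succeq J/N$. Otherwise, separating the compact convex set $\mathcal C-J/N$ from the positive semidefinite cone gives $Z\succeq0$ with $\langle Z,C\rangle<\langle Z,J\rangle/N$ for all $C\in\mathcal C$. Since $0\in\mathcal C$, we may normalize $\langle Z,J\rangle=1$.

The vector $v=Z\mathbf 1$ has sum 1, and $vv^\top\preceq Z$ by Cauchy-Schwarz. So $Q_1(v)<1/N$. But invariance of $\mathcal C$ under sign changes, together with (2), gives
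$$Q_1(v)=Q_1(|v|)\ge\|v\|_1^2/N\ge1/N .$$
This contradiction proves the claim.

Let $z_i'$ have Gram matrix $C-J/N$, and let $e_0$ be a unit vector orthogonal to all of them. Then $z_i=z_i'+e_0/\sqrt N$ and $B=Ne_0e_0^\top$ satisfy $z_i^\top Bz_i=1$ and $\|B\|_F^2=N^2$. ∎

**Proof of Theorem 2(d).** Take $z_i$ and $B$ from Lemma 3, so that $\|\rho B\|_F\le1/2$. Let $\eta,\eta'$ be standard Gaussian vectors. Under the null they are independent. Under the alternative they are jointly Gaussian with cross-covariance $\rho B$. Set
$$U_i=z_i^\top\eta+\sqrt{1-\|z_i\|^2}\,\epsilon_i,\qquad W_i=z_i^\top\eta'+\sqrt{1-\|z_i\|^2}\,\epsilon_i',$$
with independent standard normal noise. The resulting laws of $(X,Y)$ belong to $\mathcal P_0$ and $\mathcal G_\rho$ respectively.

Let $\lambda_k$ be the eigenvalues of $\rho B$. The Kullback-Leibler divergence of the alternative from the null is at most
$$-\tfrac12\sum_k\ln(1-\lambda_k^2)\le\tfrac23\sum_k\lambda_k^2\le\tfrac16 .$$
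By Pinsker's inequality, the total variation distance is at most $\sqrt{1/12}<0.3$. ∎

### A.4 Network Models

**Proof of Theorem 3.** We show that the large entries of an admissible matrix lie in a set of edges with a short description. A random graph contains no large set of this kind.

*Step 1: an event for the graph.* For $s\in\{1,\frac12,\frac14,\dots\}$, let $k=k(s)=\lceil144s^{-2}\ln n\rceil$. For $b=(b_1,\dots,b_n)$ with $b_i\in\{\pm1\}^k$, define
$$F_s(b)=\big\{\{i,j\}:\ i\neq j,\ |b_i^\top b_j|\ge0.45\,sk\big\}.$$
There are $2^{nk}$ choices of $b$. So the probability that some $F_s(b)$ with at least $2nk$ pairs is contained in $E$ is at most $2^{-nk}$. The numbers $k(s)$ are distinct and at least 2. With probability at least $1-2^{-n}$, therefore,
$$F_s(b)\subseteq E\quad\Longrightarrow\quad|F_s(b)|<2nk\le300\,s^{-2}n\ln n\qquad\text{for all }s,b.\tag{5}$$
This event does not involve $\tau$. Assume that it holds.

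*Step 2: counting large entries.* Let $C$ attain $Q_2$, and put $s_0=\max\{4\tau(2),n^{-1/2}\}$. Fix a dyadic $s\in[s_0,1]$. Draw $k$ independent vectors from $\mathcal N(0,C)$, and let $b_i$ record the signs of their $i$-th coordinates. Then $\mathbb E\,b_i^\top b_j/k=\frac2\pi\arcsin C_{ij}$, whose absolute value lies between $\frac2\pi|C_{ij}|$ and $|C_{ij}|$.

By Hoeffding's inequality, the probability that some $b_i^\top b_j/k$ deviates from its mean by more than $s/6$ is at most $n(n-1)e^{-ks^2/72}<1$. Fix a draw with no such deviation.

A non-adjacent pair has $|C_{ij}|\le s/4$, and $\frac14+\frac16<0.45$. Hence $F_s(b)\subseteq E$. Since $\frac2\pi-\frac16>0.45$, every pair with $|C_{ij}|\ge s$ belongs to $F_s(b)$. By (5), there are at most $300s^{-2}n\ln n$ such pairs.

*Step 3: summation.* The off-diagonal entries with $s\le|C_{ij}|<2s$ contribute at most $2400\,n\ln n$ to $\|C\|_F^2$. There are at most $1+\frac12\log_2n$ dyadic values in $[s_0,1]$, and they account for all off-diagonal entries with $|C_{ij}|\ge2s_0$. A remaining entry has $C_{ij}^2\le64\tau(2)^2+4/n$ on an edge, and $C_{ij}^2\le\tau(d(i,j))^2$ on a non-edge. The diagonal contributes $n$. Summing and dividing by $n^2$ completes the proof. ∎

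**Proof of Corollary 2.** The bounds on $Q_2$ follow from (2) and Theorem 3.

We use two facts that hold with probability tending to one. First, $\|A-pJ\|_{\rm op}\le K\sqrt{np}$ when $np\ge\ln n$ (Lei and Rinaldo, 2015, Theorem 5.2). Second, all degrees are $(1+o(1))np$, by Chernoff's bound.

Let $D$ be the degree matrix. Since $HP\mathbf 1=0$, we have $HP=HD^{-1}(A-pJ)H$. Hence $\|HP\|_{\rm op}^2=O(1/(np))$, and Corollary 1(a) gives the upper bound on $R$. Choosing $C=C'=I$ gives
$$n^2R\ge\|HP\|_F^2=\sum_i\frac1{\deg(i)}-n\|\pi\|_2^2=\frac{1+o(1)}p-(1+o(1))\ge\frac1{3p}.$$
For $p=1/2$, the matrix $C=I+A/(K\sqrt n)$ satisfies $C\succeq J/(2K\sqrt n)$ and lies in $\mathcal C$. This proves the last claim. ∎

**Proof of Proposition 1.** (a) Write $C_{ij}=z_i^\top z_j$. The neighbors of $i$ are pairwise non-adjacent, so their vectors are orthogonal, with norms at most 1. Bessel's inequality gives $\sum_{j\ne i}C_{ij}^2\le1$, so $Q_2\le2/n$. The lower bound is in (2).

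For (b) and (c), note that $\tau(\operatorname{diam}G)J\in\mathcal C$. With (2), this gives
$$\max\{1/n,\ \tau(\operatorname{diam}G)^2\}\le Q_2\le n^{-2}\sum_{i,j}T_{ij}^2 .$$

(b) At most $\Delta(\Delta-1)^{r-1}$ nodes are at distance $r\ge1$ from a given node. If $(\Delta-1)q^2<1$, the row sums $\sum_jT_{ij}^2$ are therefore bounded. If $(\Delta-1)q^2>1$, splitting at $r_0=\lceil\log_{\Delta-1}n\rceil$ gives
$$Q_2=O\big(n^{-1}((\Delta-1)q^2)^{r_0}+q^{2r_0}\big)=O(n^{-\theta}).$$
For large even $n$, there are $\Delta$-regular graphs of diameter at most $\log_{\Delta-1}(n\ln n)+O(1)$ (Bollobás and Fernandez de la Vega, 1982). These give the lower bound.

(c) We have $Q_2\le(\Delta+1)^r/n+\tau(r)^2$. Taking $r=\lfloor\frac12\log_{\Delta+1}n\rfloor$ gives the upper bound. A balanced binary tree has diameter at most $2\log_2n$, which gives the lower bound. ∎
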